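\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\At}{\mathit{At}}
\newcommand{\n}{\mathbf{not}}
\newcommand{\lar}{\leftarrow}
\newcommand{\hs}{\mathit{hset}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{How many clauses does a program with\\ monotone constraint atoms need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many clauses a logic program over $n$ atoms needs if it may use
every monotone abstract constraint but no new atoms. We count clauses and put
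no limit on their size. We show that (1) $\lfloor n/2\rfloor+1$ clauses are
sufficient, and in the worst case necessary, to obtain a prescribed family of
stable models, (2) if strong or uniform equivalence is to be preserved, the
worst-case number is $\varphi^n$ up to a polynomial factor, where
$\varphi=(1+\sqrt5)/2$ is the golden ratio, and (3) the base drops from
$\varphi$ to $3/2$ if arbitrary constraints are admitted under the
conditional-satisfaction semantics of Son, Pontelli and Tu. For strong
equivalence, short inputs come close to the worst case: for every fixed
$\varepsilon\in(0,1)$ and all large $n$, some single \emph{lparse} clause of
size $O(n)$ cannot be replaced by fewer than $(\varphi-\varepsilon)^n$ clauses
with monotone constraints.
\end{abstract}

\section{Introduction}

In this paper, we study how far abstract constraints can reduce the number of
clauses in a logic program. We make all monotone constraints available at no
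cost and ask how many clauses must remain. The answer is a property of the
formalism itself, and it limits every language of monotone aggregates that
fits into the formalism.

Simons, Niemel\"a and Soininen \cite{sns02} extended normal logic programs
with weight constraints. Their programs are known as \emph{lparse programs}.
Marek, Niemel\"a and Truszczy\'nski \cite{mnt08} gave an abstract account of
such extensions. For a class $\cF$ of monotone constraints they defined
$\cF$-programs and their stable models, and they encoded lparse programs as
$\cF$-programs with the help of a new atom for each negative literal. Liu and
Truszczy\'nski \cite{lt06} carried strong equivalence \cite{lpv01} and uniform
equivalence \cite{ef03} over to that setting, and Son, Pontelli and Tu
\cite{spt07} extended the semantics to constraints that are not monotone. One
motivation for all these formalisms is that constraints make programs shorter.
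The limit of that effect does not seem to have been investigated.

Our goal is to find this limit. Since an abstract constraint is a family of
sets with no particular description, we measure a program by its number of
clauses. A normal program over $n$ atoms can have about $n3^n$ clauses with
consistent bodies, and within normal programs the base $3$ cannot be lowered
if strong equivalence is to be preserved. With monotone constraints the
situation is as follows.

If only the stable models matter, then $\lfloor n/2\rfloor+1$ clauses always
suffice, and this number is exact (Theorem~\ref{t-stable}). If the program
must keep its meaning when facts or other clauses are added, then the
worst-case number of clauses, without new atoms, lies between
$\varphi^n/(4n^2)$ and $O(n^2\varphi^n)$, where $\varphi=1.618\ldots$ is the
golden ratio. Cardinality constraints are enough for the upper bound, so no
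richer class of monotone constraints improves the base. Giving up monotonicity
does improve it. Under the semantics of \cite{spt07} the base is exactly $3/2$
(Theorems~\ref{t-upper} and~\ref{t-count}).

For strong equivalence, we show that short programs are nearly as hard as any.
We construct single lparse clauses of linear size, built of cardinality atoms
of bounded length, that need $(\varphi-\varepsilon)^n$ monotone clauses, and
others that need $(3/2-\varepsilon)^n$ clauses with arbitrary constraints
(Corollary~\ref{c-lparse}). Our upper bounds apply to lparse programs with
non-negative weights and without upper bounds in the bodies. Thus, for these
programs we determine the exponential rate at which an encoding must grow if
it is to be strongly equivalent and so do without the new atoms of
\cite{mnt08}.

Finally, we allow $q$ new atoms and show that the worst-case lower bounds fall
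by a factor of at most $O(2^q)$. On the other hand, with $n$ new atoms, $3n+1$
monotone clauses always suffice.

\section{Basic concepts and an example}

We recall the syntax of \cite{mnt08}. Let $\At$ be an infinite set of atoms.
An \emph{abstract constraint} is a family $C\subseteq\cP(\At)$. It is
\emph{monotone} if it is closed under supersets. An \emph{ac-atom} is an
expression $C(Y)$, where $Y\subseteq\At$ is finite, and a set $M$ satisfies it
if $M\cap Y\in C$. An \emph{ac-clause} $r$ has the form
\[
C(Y)\lar A_1,\ldots,A_i,\n(A_{i+1}),\ldots,\n(A_j),
\]
where $C(Y),A_1,\ldots,A_j$ are ac-atoms. Its \emph{head set} is $\hs(r)=Y$.
Bodies and clauses are satisfied as in propositional logic. A \emph{general
program} is a finite set of ac-clauses. A clause or a general program is
\emph{monotone} if all its constraints are. We write $kY$ for the cardinality
atom saying that at least $k$ atoms of $Y$ are true, $a$ for $1\{a\}$, and $I$
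for the inconsistent atom $1\emptyset$. Normal programs are monotone programs
under this convention.

We also consider lparse clauses with \emph{non-negative weights and no upper
bounds in the body}, and use the term \emph{l-clause} for these only. An
l-clause has the form
\[
kWl\lar k_1W_1,\ldots,k_mW_m,
\]
where $W$ and each $W_i$ assign non-negative weights to finitely many literals
$a$ and $\n(a)$. A set satisfies $kWl$ if the total weight of the literals
true in it is between $k$ and $l$, and an omitted bound imposes nothing. The
head set of an l-clause consists of the atoms that occur unnegated in $W$.

A \emph{program} is a finite set of clauses of either kind. It is \emph{over}
$V$ if all its atoms belong to $V$. Throughout, $V$ is a set of $n\geq1$
atoms.

It is convenient to describe stable models by means of \emph{intervals}
$[X,M]=\{Z\colon X\subseteq Z\subseteq M\}$, where $X\subseteq M$.

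\begin{definition}\label{d-stable}
An ac-clause \emph{fires} on $[X,M]$ if every set in $[X,M]$ satisfies its
body. An l-clause \emph{fires} on $[X,M]$ if, in each body atom $k_iW_i$, the
literals $a$ with $a\in X$ and $\n(a)$ with $a\notin M$ have total weight at
least $k_i$. For a program $P$, let
\[
D_P(X,M)=\{a\in M\setminus X\colon a\in\hs(r)
\text{ for some $r\in P$ that fires on $[X,M]$}\}.
\]
A model $M$ of $P$ is \emph{stable} if the sequence $X_0=\emptyset$,
$X_{i+1}=X_i\cup D_P(X_i,M)$ reaches $M$.
\end{definition}

This agrees with the established semantics. A monotone clause fires on $[X,M]$
exactly when it is not deleted from the reduct $P^M$ and $X$ satisfies its
reduced body. Hence, for monotone programs, $(X_i)$ is the canonical
$P^M$-computation with respect to $M$, which characterizes stable models
\cite[Sections 6 and 7]{mnt08}. For l-clauses, $(X_i)$ computes the least
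model of the lparse reduct \cite[Section 9]{mnt08}. For general programs,
firing is the conditional satisfaction of \cite{spt07}, with negated ac-atoms
read as complements. This is the only semantics of general programs that we
consider.

We will often use the fact that a clause that fires on an interval fires on
all its subintervals.

Programs $P$ and $Q$ are \emph{strongly equivalent} if $P\cup R$ and $Q\cup R$
have the same stable models for every program $R$. They are \emph{uniformly
equivalent} if this holds for every set $R$ of facts. We identify a finite set
$X$ with the program $\{a\lar\ \colon a\in X\}$. Following \cite{lpv01}, for
finite sets $X\subsetneq M$ we put
\[
R_{X,M}=X\cup\{a\lar b\colon a,b\in M\setminus X\}.
\]
Our lower bounds use only sets of facts and the programs $R_{X,M}$ as
contexts. So, they do not depend on mixing clauses of different kinds. The
next lemma adapts familiar arguments about SE-models \cite{lt06}.

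\begin{lemma}\label{l-basic}
Let $P$ and $Q$ be programs.
\begin{enumerate}
\item A model $M$ of $P$ is stable if and only if $D_P(Z,M)\neq\emptyset$ for
every $Z\subsetneq M$.
\item Let $X\subseteq M$ be finite. Then $M$ is a stable model of $P\cup X$ if
and only if $M\models P$ and $D_P(Z,M)\neq\emptyset$ whenever
$X\subseteq Z\subsetneq M$.
\item Let $X\subsetneq M$ be finite. Then $M$ is a stable model of
$P\cup R_{X,M}$ if and only if $M\models P$ and $D_P(X,M)\neq\emptyset$.
\item If $P$ and $Q$ are over $V$, have the same models, and satisfy
$D_P(X,M)=D_Q(X,M)$ for all $X\subseteq M\subseteq V$, then they are strongly
equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $Z\subsetneq M$ and $D_P(Z,M)=\emptyset$. If $X_i\subseteq Z$, then
$D_P(X_i,M)\setminus Z\subseteq D_P(Z,M)$, and so $X_{i+1}\subseteq Z$. Thus,
the sequence does not reach $M$. Conversely, the sequence becomes constant at
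some $Z\subseteq M$, and $D_P(Z,M)=\emptyset$ for this $Z$.

The remaining parts follow from (1) and the identity
$D_{P\cup R}(Z,M)=D_P(Z,M)\cup D_R(Z,M)$. For (2), we note that $D_X(Z,M)$ is
empty exactly when $X\subseteq Z$. For (3), $D_{R_{X,M}}(Z,M)$ is empty
exactly when $Z=X$ or $Z=M$. For (4), a program $P$ over $V$ satisfies
$D_P(X,M)=D_P(X\cap V,M\cap V)$ for all $X\subseteq M\subseteq\At$.
\end{proof}

\begin{lemma}\label{l-single}
Let $r$ be a clause whose head is an atom $h$, and let $Q$ be strongly
equivalent to $\{r\}$. Let $X\subseteq M$ be finite and $h\in M\setminus X$.
Then $r$ fires on $[X,M]$ if and only if some clause $s\in Q$ with
$h\in\hs(s)$ does.
\end{lemma}
\begin{proof}
Since $M\models r$, $M$ is a stable model of $\{r\}\cup M$. Hence,
$M\models Q$. By Lemma~\ref{l-basic}(3), for every $Z\subseteq M$ the set
$D_Q(Z,M)$ is empty if and only if $D_{\{r\}}(Z,M)$ is (for $Z=M$ both are
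empty). In particular, $D_Q(X\cup\{h\},M)=\emptyset$, which gives
$D_Q(X,M)\subseteq\{h\}$. Taking $Z=X$, we obtain the assertion.
\end{proof}

A family $\cC\subseteq\cP(V)$ is \emph{convex} if $[X,M]\subseteq\cC$ whenever
$X,M\in\cC$ and $X\subseteq M$. The subsets of $V$ that satisfy the body of a
monotone clause form a convex family. Conversely, for a convex family $\cC$,
let $\langle\cC\rangle$ be the body that consists of
\begin{itemize}
\item the atom $1(V\setminus Z)$, for each $Z\subseteq V$ that includes no
member of $\cC$, and
\item the literal $\n(zZ)$, where $z=|Z|$, for each $Z\subseteq V$ that is
included in no member of $\cC$.
\end{itemize}
A subset of $V$ satisfies $\langle\cC\rangle$ exactly when it lies above one
member of $\cC$ and below another, that is, when it belongs to $\cC$. If $\cC$
is not convex, we let $\langle\cC\rangle$ be the ac-atom $\cC(V)$.

Convexity is what prevents monotone clauses from being merged, as the
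following example shows.

\begin{example}\label{e-compare}
Let $r$ be the l-clause that compares two binary numbers:
\[
h\lar(2^p-1)\{a_i=2^i,\ \n(b_i)=2^i\colon 0\leq i<p\}.
\]
For $0\leq j<2^p$, let $A_j$ and $B_j$ be the sets of atoms $a_i$ and $b_i$
that encode $j$ in binary, and let $M_j=A_{2^p-1}\cup B_j\cup\{h\}$. Then $r$
fires on $[A_i,M_j]$ if and only if $i\geq j$. A monotone clause that fires on
$[A_i,M_i]$ and $[A_j,M_j]$, where $i<j$, also fires on $[A_i,M_j]$. By
Lemma~\ref{l-single}, every monotone program strongly equivalent to $\{r\}$
has at least $2^p$ clauses.
\end{example}

This is the standard fooling-set argument of communication complexity, and it
yields the base $\sqrt2$. To reach $\varphi$ we will need every atom of the
body to occur both positively and negatively.

\section{Programs with prescribed stable models}

We first consider the case in which only the stable models are to be
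preserved. The construction uses the decomposition of a Boolean function into
monotone ones according to its alternations along chains, which goes back to
Gilbert \cite{gi54} and Markov \cite{ma58}.

\begin{theorem}\label{t-stable}
Let $n\geq2$. Every family $\cM\subseteq\cP(V)$ is the family of stable models
of a monotone program over $V$ with at most $\lfloor n/2\rfloor+1$ clauses.
For the family of all subsets of $V$ of even size, no monotone program with
fewer clauses has this property.
\end{theorem}
\begin{proof}
For $Z\subseteq V$, let $\rho(Z)$ be the largest $j\geq0$ for which there is a
chain $Z_1\subsetneq\cdots\subsetneq Z_j\subseteq Z$ such that $Z_i\in\cM$
exactly for the odd indices $i$. The function $\rho$ is monotone and
$\rho(Z)\leq|Z|+1$. Moreover, $Z\in\cM$ if and only if $\rho(Z)$ is odd, as
otherwise $Z$ could be appended to a longest chain.

Let $U_j=\{A\subseteq\At\colon\rho(A\cap V)\geq j\}$, and let $P$ consist of
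the monotone clauses
\[
r_i=\ \ U_{2i+1}(V)\lar U_{2i}(V),\qquad 0\leq i\leq\lfloor n/2\rfloor.
\]
A set $Z\subseteq V$ violates $r_i$ exactly when $\rho(Z)=2i$. The clause
$r_0$ fires on every interval and has the head set $V$. So, the stable models
of $P$ are its models included in $V$. These are the members of $\cM$, except
that $V$ is an additional one if $n$ is odd and $\rho(V)=n+1$. In that case we
add $\n(nV)$ to the body of $r_0$. Then no clause fires on $[\emptyset,V]$, so
$V$ is no longer stable, and the other subsets of $V$ are unaffected.

Next, let the stable models of a monotone program $P$ be the even subsets of
$V$. Let $M\subseteq V$ have size $m=2\lfloor n/2\rfloor$. By
Lemma~\ref{l-basic}(1), there is a chain
$\emptyset=Z_0\subsetneq\cdots\subsetneq Z_m=M$ with $Z_{i+1}=Z_i\cup\{a_i\}$
and $a_i\in D_P(Z_i,M)$. If $X\subsetneq Z_j$ and $i$ is the largest index
such that $Z_i\subseteq X$, then $a_i\in D_P(X,Z_j)$. Thus, every $Z_j$ that
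is a model of $P$ is stable. Consequently, for each odd $j$, the set $Z_j$
violates some clause of $P$.

The sets that violate a monotone clause form a convex family, and the sets
$Z_j$ with even $j$ are models. Hence, these $\lfloor n/2\rfloor$ clauses are
distinct. Finally, some clause of $P$ fires on $[\emptyset,M]$. Since
$\emptyset\models P$, its head holds in $\emptyset$ and, by monotonicity,
everywhere. No set violates this clause, so it is different from the others.
\end{proof}

\section{Covering intervals by clause bodies}

To preserve strong equivalence, we will reproduce, for each atom, the
intervals on which the atom can be derived. This is a covering problem.

\begin{definition}
A \emph{complex} over $V$ is a collection $\cK$ of intervals of $\cP(V)$ that
is closed under subintervals. A family $\cC\subseteq\cP(V)$ is \emph{sound}
for $\cK$ if every interval included in $\cC$ belongs to $\cK$. A \emph{cover}
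of $\cK$ is a collection of sound families such that every interval of $\cK$
is included in one of them. The \emph{type} of an interval $[X,M]$ is the pair
$(|X|,|V\setminus M|)$, and its \emph{dimension} is $|M\setminus X|$.
\end{definition}

There are $3^n$ intervals in $\cP(V)$. The next lemma handles those of one
type, by a sampling argument due to Alon \cite{al86} (see also \cite{ju09}).

\begin{lemma}\label{l-sample}
Let $\cK$ be a complex over $V$ and let $k+l\leq n$. There is a random convex
family, always sound for $\cK$, that includes each interval of $\cK$ of type
$(k,l)$ with probability at least $1/(e\Delta)$, where
$\Delta=\binom{n-l}{k}$.
\end{lemma}
\begin{proof}
We select each $k$-element subset of $V$ independently with probability
$1/\Delta$. We call an $(n-l)$-element set $M\subseteq V$ \emph{safe} if
$[X,M]\in\cK$ for every selected $X\subseteq M$. Let $\cC$ consist of the sets
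that include a selected set and are included in a safe one. Then $\cC$ is
convex. If $[X',M']\subseteq\cC$, then $X\subseteq X'\subseteq M'\subseteq M$
for a selected $X$ and a safe $M$. Thus, $[X,M]\in\cK$, and so
$[X',M']\in\cK$. This shows that $\cC$ is sound.

An interval $[X,M]\in\cK$ of type $(k,l)$ is included in $\cC$ whenever $X$ is
the only selected subset of $M$. The probability of that event is
$\Delta^{-1}(1-1/\Delta)^{\Delta-1}\geq1/(e\Delta)$.
\end{proof}

The golden ratio enters through the fact that $\sum_j\binom{m-j}{j}$ is the
Fibonacci number $F_{m+1}$. In particular,
\begin{equation}\label{fib}
\varphi^{m-1}\leq\sum_{0\leq j\leq m/2}\binom{m-j}{j}\leq\varphi^m.
\end{equation}

\begin{proposition}\label{p-cover}
Every complex over $V$ has a cover by at most $16n\varphi^n$ convex families,
and a cover by at most $8n(n+1)(3/2)^n$ arbitrary families.
\end{proposition}
\begin{proof}
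We start with two observations. First, suppose that a random sound family
includes each interval from some collection with probability at least
$1/(es)$. Then some $\lceil3ns\rceil$ of its outcomes together take care of
the whole collection. Indeed, that many independent trials miss some interval
with probability at most $3^n\exp(-3n/e)$, which is less than $1$ because
$3/e>\ln3$.

Second, for $S\subseteq V$, let $\sigma_S$ map each $Z\subseteq V$ to the
symmetric difference of $Z$ and $S$. This involution maps intervals to
intervals of the same dimension, and complexes to complexes. If $\cC$ is sound
for $\sigma_S(\cK)$, then $\sigma_S(\cC)$ is sound for $\cK$.

For the first assertion, Lemma~\ref{l-sample} shows that $3n\binom{n-l}{k}$
convex families suffice for the intervals of type $(k,l)$. The map $\sigma_V$
preserves convexity and exchanges the types $(k,l)$ and $(l,k)$. So,
$3n\binom{n-k}{l}$ convex families suffice, too. We use the former bound if
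$k\leq l$ and the latter otherwise. By (\ref{fib}) with $m=n+2$, the total is
at most
\[
6n\sum_{k\leq n/2}\ \sum_{l=k}^{n-k}\binom{n-l}{k}
=6n\sum_{k\leq n/2}\binom{n-k+1}{k+1}
\leq6n\varphi^{n+2}\leq16n\varphi^n.
\]

For the second assertion, we fix a dimension $d$ and put
$l=\min\{\lfloor n/2\rfloor,n-d\}$ and $k=n-d-l$. We choose $S\subseteq V$
uniformly at random, apply Lemma~\ref{l-sample} to $\sigma_S(\cK)$ and
$(k,l)$, and map the resulting family back by $\sigma_S$. The image of a fixed
interval of dimension $d$ has type $(k,l)$ with probability
$\binom{n-d}{l}/2^{n-d}$. Hence, we obtain a random sound family that includes
each $d$-dimensional interval of $\cK$ with probability at least $1/(es_d)$,
where
\[
s_d=2^{n-d}\,\frac{\binom{n-l}{d}}{\binom{n-d}{l}}
=2^{n-d}\,\frac{\binom nd}{\binom nl}\geq1.
\]
If $d\leq n/2$, then $\binom nl\geq2^n/(n+1)$ and
$s_d\leq(n+1)\binom nd2^{-d}$. If $d>n/2$, then $l=n-d$ and
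$s_d=2^{n-d}\leq(3/2)^n$. Thus, $\sum_ds_d\leq2(n+1)(3/2)^n$. Since
$\lceil3ns_d\rceil\leq4ns_d$, the assertion follows.
\end{proof}

\begin{theorem}\label{t-upper}
Let $P$ be a program over $V$, consisting of ac-clauses and l-clauses. Then
$P$ is strongly equivalent to
\begin{enumerate}
\item a monotone program over $V$ with at most $16n^2\varphi^n+n+1$ clauses,
all built of cardinality atoms, and
\item a general program over $V$ with at most $8n^2(n+1)(3/2)^n+n+1$ clauses.
\end{enumerate}
\end{theorem}
\begin{proof}
For $a\in V$, let $\cK_a$ be the complex of the intervals of $\cP(V)$ on which
some $r\in P$ with $a\in\hs(r)$ fires. We take a cover of $\cK_a$ of the
appropriate kind from Proposition~\ref{p-cover}. For each family $\cC$ in it,
we put the clause $0\{a\}\lar\langle\cC\rangle$ into $Q$. These clauses are
true in every set, and one of them fires on an interval of $\cP(V)$ exactly
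when the interval belongs to $\cK_a$.

Next, for $0\leq j\leq n$, let $\mathcal N_j$ be the family of $j$-element
subsets of $V$ that are not models of $P$. It is an antichain, and so it is
convex. We add the clauses $I\lar\langle\mathcal N_j\rangle$, whose head sets
are empty. Now $P$ and $Q$ have the same models and $D_P=D_Q$. Thus,
Lemma~\ref{l-basic}(4) applies.
\end{proof}

\section{Encoding lparse clauses without new atoms}\label{s-lparse}

We will now show that both bases in Theorem~\ref{t-upper} are optimal, even
for a single short l-clause. We treat the two cases together. In the
\emph{monotone case} we put $\beta=\varphi$ and call the convex families
\emph{admissible}. In the \emph{general case} we put $\beta=3/2$ and call all
families admissible.

Let $B$ be a set of $b\geq3$ atoms. We define a collection $\cI$ of intervals
of $\cP(B)$ and a family $\Omega\subseteq\cP(B)$ of test sets. Types are taken
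with respect to $B$.
\begin{itemize}
\item In the monotone case, let $k$ maximize $\binom{b-k}{k}$. The maximum is
at least $2$, so $1\leq k<b/2$. Let $\cI$ consist of the intervals of type
$(k,k)$, and $\Omega$ of the sets of size $k$ or $b-k$. By (\ref{fib}),
$|\cI|/|\Omega|=\frac12\binom{b-k}{k}\geq\varphi^{b-1}/(2b)$.
\item In the general case, let $k$, $l$ and $b-k-l$ differ from each other by
at most one. Let $\cI$ consist of the intervals of type $(k,l)$, and let
$\Omega=\cP(B)$. No type has more intervals than this one, and there are at
most $2b^2$ types. So, $|\cI|\geq3^b/(2b^2)$.
\end{itemize}
In both cases, $\cI$ consists of all intervals of one type of positive
dimension, their endpoints lie in $\Omega$, and
\begin{equation}\label{ratio}
|\Omega|\geq b,\qquad|\cI|\geq\frac{\beta^b}{2b^2}\,|\Omega|.
\end{equation}
Moreover, for every $J\in\cI$ and every admissible $\cC\subseteq\cP(B)$,
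\begin{equation}\label{test}
J\subseteq\cC\quad\text{if and only if}\quad J\cap\Omega\subseteq\cC.
\end{equation}
For $U\subseteq\Omega$, we write
$\cI(U)=\{J\in\cI\colon J\cap\Omega\subseteq U\}$.

\begin{lemma}\label{l-block}
There is $\cE\subseteq\cI$ such that $|\cE|\geq|\cI|/2$ and, for every
$U\subseteq\Omega$, if $\cI(U)\subseteq\cE$ then $|\cI(U)|\leq(b+2)|U|$.
\end{lemma}
\begin{proof}
Let $\cE$ be a uniformly random subset of $\cI$. The first condition fails
with probability at most $1/2$. We have $\cI(\emptyset)=\emptyset$, and for
$u\geq1$ there are at most $2^{bu}$ families $U$ of size $u$. If
$|\cI(U)|>(b+2)u$, then $\cI(U)\subseteq\cE$ with probability at most
$2^{-(b+2)u}$. Thus, the second condition fails with probability at most
$\sum_{u\geq1}4^{-u}=1/3$.
\end{proof}

An l-clause that describes $\cE$ may have size exponential in $b$. To obtain a
short clause, we use one $\cE$ on many disjoint copies of $B$ and show that
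the costs multiply.

\begin{theorem}\label{t-product}
Let $b\geq3$ and $t\geq1$. In each of the two cases there is an l-clause $r$
over $bt+1$ atoms with the following properties.
\begin{enumerate}
\item The head of $r$ is an atom. The body has at most $t3^b$ elements, each
with the bound $1$ and at most $2b$ literals, all of weight $1$.
\item Every monotone (respectively, general) program strongly equivalent to
$\{r\}$ has at least
\[
\left(\frac{\beta^b}{4b^2(b+2)}\right)^{t}
\]
clauses.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cE$ be as in Lemma~\ref{l-block}. For each $[X,M]\in\cI\setminus\cE$, we
form the body atom
\[
1\bigl(\{a=1\colon a\in B\setminus X\}\cup\{\n(a)=1\colon a\in M\}\bigr).
\]
The atoms of $M\setminus X$ occur in it with both signs, as the lparse syntax
permits. On an interval $[X',M']$ of $\cP(B)$, its bound is missed exactly
when $X'\subseteq X$ and $M\subseteq M'$, that is, when
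$[X,M]\subseteq[X',M']$. We take disjoint copies $B_1,\ldots,B_t$ of $B$ and a
further atom $h$. Let $r$ have the head $h$, and let its body consist of the
copies of all these body atoms on each $B_i$. Then (1) holds.

We identify the subsets of $B_1\cup\cdots\cup B_t$ with the elements of
$\cP(B)^t$. A product $J_1\times\cdots\times J_t$ of intervals of $\cP(B)$ is
then an interval $[X,M]$. We say that a clause \emph{accepts} the product if
it fires on $[X,M\cup\{h\}]$. The clause $r$ accepts a product if and only if
no factor includes an interval from $\cI\setminus\cE$. Since all intervals in
$\cI$ have the same dimension, $r$ accepts every product of $t$ members of
$\cE$.

Let $Q$ be a monotone (general) program strongly equivalent to $\{r\}$, and
let $s\in Q$ satisfy $h\in\hs(s)$. Let $\cC$ be the family of all
$Z\in\cP(B)^t$ such that both $Z$ and $Z\cup\{h\}$ satisfy the body of $s$. It
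is admissible, and $s$ accepts exactly the products included in $\cC$. By
Lemma~\ref{l-single}, $r$ accepts them, too.

For $0\leq j\leq t$, let $T_j$ be the set of tuples
$(J_1,\ldots,J_j,Z_{j+1},\ldots,Z_t)\in\cI^j\times\Omega^{t-j}$ such that
\[
J_1\times\cdots\times J_j\times\{Z_{j+1}\}\times\cdots\times\{Z_t\}
\subseteq\cC.
\]
We claim that $|T_j|\leq(b+2)|T_{j-1}|$ for $1\leq j\leq t$. Let us fix
$J_1,\ldots,J_{j-1}\in\cI$ and $Z_{j+1},\ldots,Z_t\in\Omega$, and put
\[
\cC'=\{Z\subseteq B\colon J_1\times\cdots\times J_{j-1}\times\{Z\}\times
\{Z_{j+1}\}\times\cdots\times\{Z_t\}\subseteq\cC\}.
\]
If $\cC$ is convex, then so is $\cC'$. Hence, $\cC'$ is admissible. Let
$U=\cC'\cap\Omega$. The entries in position $j$ that complete the fixed ones
to a tuple in $T_{j-1}$ are the members of $U$. By (\ref{test}), those that
complete them to a tuple in $T_j$ are the members of $\cI(U)$. Each of the
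latter is a factor of a product that $r$ accepts. Thus, $\cI(U)\subseteq\cE$
and, consequently, $|\cI(U)|\leq(b+2)|U|$. Summing over the fixed entries
proves the claim.

It follows that $|T_t|\leq((b+2)|\Omega|)^t$. So, $s$ accepts at most that
many products of members of $\cE$. By Lemma~\ref{l-single}, each of these
$|\cE|^t$ products is accepted by some such clause $s$. Therefore,
\[
|Q|\geq\left(\frac{|\cI|}{2(b+2)|\Omega|}\right)^{t},
\]
and (2) follows from (\ref{ratio}).
\end{proof}

\begin{corollary}\label{c-lparse}
For every $\varepsilon\in(0,1)$ there is a constant $c$ such that the
following holds for all sufficiently large $n$.
\begin{enumerate}
\item There is an l-clause over $n$ atoms, with at most $cn$ body atoms of at
most $c$ literals each, all of weight $1$, such that every monotone program
strongly equivalent to it has at least $(\varphi-\varepsilon)^n$ clauses.
\item There is an l-clause of the same form such that every general program
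strongly equivalent to it has at least $(3/2-\varepsilon)^n$ clauses.
\end{enumerate}
With body atoms of length $O(\log n)$ and $O(n^2)$ literals in total, the
bounds become $\varphi^{n-o(n)}$ and $(3/2)^{n-o(n)}$.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{t-product} with $t=\lfloor(n-1)/b\rfloor$, so that
$bt\geq n-b$. For (1) and (2), we fix $b$ so large that
$\beta^b/(4b^2(b+2))\geq(\beta-\varepsilon/2)^b$. For the last assertion, we
take $b=\lfloor\log_3n\rfloor$.
\end{proof}

\section{Uniform equivalence and new atoms}

If we do not require the hard programs to be short, the lower bounds hold for
normal programs and under weaker demands on the encoding.

\begin{definition}
Let $P$ be a program over $V$, and let $H$ be a set of $q$ atoms disjoint from
$V$. A program $Q$ over $V\cup H$ \emph{simulates $P$ with $q$ new atoms} if,
for every program $R$ over $V$, the stable models of $P\cup R$ are exactly the
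sets $M\cap V$, where $M$ is a stable model of $Q\cup R$.
\end{definition}

The correspondence between stable models need not be one-to-one. The proof of
the next result is a counting argument in the manner of Shannon \cite{sh49}.
It rests on the fact that only the values of a clause on test sets matter.

\begin{theorem}\label{t-count}
Let $n\geq3$, and let $\beta=\varphi$ (respectively, $\beta=3/2$).
\begin{enumerate}
\item There is a normal program over $V$ such that every monotone (general)
program over $V$ uniformly equivalent to it has at least $\beta^n/(4n^2)$
clauses.
\item For every $q\geq0$, there is a normal program over $V$ such that every
monotone (general) program that simulates it with $q$ new atoms has at least
$\beta^n/(6n^22^q)$ clauses.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\cI$ and $\Omega$ from Section~\ref{s-lparse} with $B=V$. Let $(k,l)$
be the type of the intervals in $\cI$. For an arbitrary $\cE\subseteq\cI$, let
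$P_\cE$ consist of the normal clauses with the head $a$ and the body
\[
X\cup\{\n(c)\colon c\in V\setminus M\},
\]
where $X\subseteq M\subseteq V$, $|M|=n-l$, $a\in M$, and either $[X,M]\in\cE$
or $|X|=k+1$.

Let $[X,M]\in\cI$. The only clauses of $P_\cE$ that can fire on an interval
with the top $M$ are those constructed from $M$. It follows that
$M\models P_\cE$, that $D_{P_\cE}(Z,M)\neq\emptyset$ whenever
$X\subsetneq Z\subsetneq M$, and that $D_{P_\cE}(X,M)\neq\emptyset$ if and
only if $[X,M]\in\cE$.

In each part, we suppose that every $P_\cE$ has an encoding $Q$ of the
required kind with at most $m$ clauses, and we bound $m$ from below. Padding
with copies of $I\lar I$, we regard $Q$ as a list of exactly $m$ clauses.

(1) Let $[X,M]\in\cI$. By Lemma~\ref{l-basic}(2), if
$X\subsetneq Z\subseteq M$, then $M$ is a stable model of $P_\cE\cup Z$ and,
hence, of $Q\cup Z$. So, $M\models Q$, and $D_Q(Z,M)\neq\emptyset$ whenever
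$X\subsetneq Z\subsetneq M$. Applying the same lemma to the set of facts $X$,
we obtain
\[
[X,M]\in\cE\quad\text{if and only if}\quad D_Q(X,M)\neq\emptyset.
\]
By (\ref{test}), $\cE$ is therefore determined by the head sets of the clauses
of $Q$ and the truth values of their bodies on the members of $\Omega$. This
takes $n+|\Omega|\leq2|\Omega|$ bits per clause. Since there are $2^{|\cI|}$
choices of $\cE$, we have $2|\Omega|m\geq|\cI|$, and (\ref{ratio}) gives the
bound.

(2) Let $[X,M]\in\cI$. By Lemma~\ref{l-basic}(3), $[X,M]\in\cE$ if and only if
$M\cup G$ is a stable model of $Q\cup R_{X,M}$ for some $G\subseteq H$. By
Lemma~\ref{l-basic}(1), this means that, for some $G\subseteq H$, we have
$M\cup G\models Q$ and
\[
D_Q(Z,M\cup G)\neq\emptyset\quad
\text{for all $Z\subsetneq M\cup G$ with $Z\cap V\in\{X,M\}$}.
\]
These conditions depend only on the head sets, and on the truth values of the
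heads and bodies on the sets $Y\cup G'$ with $Y\in\Omega$ and
$G'\subseteq H$. Indeed, in the monotone case firing depends only on the
endpoints of an interval, and in the general case these sets are all the
subsets of $V\cup H$. Thus, $\cE$ is determined by
$n+q+2^{q+1}|\Omega|\leq3\cdot2^q|\Omega|$ bits per clause, and we conclude as
before.
\end{proof}

Theorems~\ref{t-upper} and~\ref{t-count}(1) give the rates $\varphi^n$ and
$(3/2)^n$ for both strong and uniform equivalence. The proof also justifies
our remark on normal programs in the introduction. In the general case, the
programs $P_\cE$ fall into at least $2^{3^n/(2n^2)}$ classes of uniform
equivalence, while a normal clause over $V$ is described by $O(n)$ bits.

By Theorem~\ref{t-count}(2), a simulation by $2^{o(n)}$ monotone clauses
requires, in the worst case, at least $(\log_2\varphi-o(1))n$ new atoms, where
$\log_2\varphi=0.694\ldots$. Naming the negative literals, as in
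\cite[Section 9]{mnt08}, shows that $n$ new atoms are enough.

\begin{proposition}
Every program $P$ over $V$ is simulated with $n$ new atoms by a monotone
program with at most $3n+1$ clauses.
\end{proposition}
\begin{proof}
We use $\cK_a$ and $\mathcal N_j$ from the proof of Theorem~\ref{t-upper}. Let
$H=\{\bar a\colon a\in V\}$ and, for $M\subseteq V$, let
$G_M=\{\bar a\colon a\in V\setminus M\}$. Let $U_a$ be the monotone
constraint consisting of all supersets of the sets $X\cup G_M$ with
$[X,M]\in\cK_a$. The program $Q$ consists of the $n+1$ clauses
$I\lar\langle\mathcal N_j\rangle$ and, for each $a\in V$, of
\[
\bar a\lar\n(a)\qquad\text{and}\qquad0\{a\}\lar U_a(V\cup H).
\]

Let $R$ be over $V$. Since $\bar a$ occurs in one head only, every stable
model of $Q\cup R$ has the form $M\cup G_M$ with $M\subseteq V$. Such a set is
a model of $Q\cup R$ if and only if $M\models P\cup R$. If
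$Z\subseteq M\cup G_M$ misses an atom of $G_M$, then that atom belongs to
$D_Q(Z,M\cup G_M)$. Otherwise, $Z=X\cup G_M$ for some $X\subseteq M$. As
$\cK_a$ is a complex, $Z\in U_a$ if and only if $[X,M]\in\cK_a$. Hence,
$D_{Q\cup R}(Z,M\cup G_M)=D_{P\cup R}(X,M)$, and the assertion follows from
Lemma~\ref{l-basic}(1).
\end{proof}

\section{Discussion}

We determined, up to polynomial factors, how many clauses a program over $n$
atoms needs in the worst case when strong or uniform equivalence is preserved
and no atoms are added. The base is $3$ for normal programs, $\varphi$ for
$\cF$-programs whenever $\cF$ is a class of monotone constraints that contains
the cardinality constraints, and $3/2$ for arbitrary constraints under
conditional satisfaction. The proofs of the lower bounds with the base
$\varphi$ use only the convexity of bodies. So, they remain valid if bodies
are built of the convex constraints of \cite{lt06}. Our upper bounds concern
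the number of clauses alone. The bodies they produce may be exponentially
long, and we do not propose them as practical encodings.

Extremal questions about logic programs were studied by Cholewi\'nski and
Truszczy\'nski \cite{ct99}, who considered the number of stable models and the
representation of antichains by normal programs. Shen and Zhao \cite{sz14}
proved that parity needs exponentially many rules in normal programs with
double negation, and noted that linearly many suffice with cardinality
constraints and choice rules. Theorem~\ref{t-stable} shows that, with monotone
constraints, linearly many clauses suffice for every family, and that parity
is extremal.

The work closest to ours is on strongly equivalent normal forms. Cabalar and
Ferraris \cite{cf07} constructed, for any propositional theory, a program with
one rule per countermodel in the logic of here-and-there, and so with up to
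$3^n$ rules. They also counted programs modulo strong equivalence. Cabalar,
Pearce and Valverde ruled out polynomial translations into nonnested programs
over the same atoms \cite{cpv05}, and gave a method to minimize such programs
\cite{cpv07}. Two aspects distinguish our results from theirs. In those papers
the body of a target rule is a conjunction of literals, whereas our lower
bounds allow any constraints of the given kind, however complex. In addition,
our upper and lower bounds meet in the base of the exponent.

Our methods come from communication complexity. The body of a monotone clause
defines a combinatorial rectangle of pairs $(X,M)$, and the sampling in
Lemma~\ref{l-sample} is a known way to construct rectangle covers
\cite{al86,ju09}. Theorem~\ref{t-product} is in the spirit of the direct-sum
theorem for nondeterministic communication of Karchmer, Kushilevitz and Nisan
\cite{kkn95}. Here, however, only pairs with $X\subseteq M$ are constrained.
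As a result, the projection of a sound rectangle to one block need not be
sound, and we count sections instead.

Several problems remain open. We do not know the exact polynomial factors in
Theorems~\ref{t-upper} and~\ref{t-count}, or whether programs of polynomial
size approach the rate $\varphi^n$ under uniform equivalence. We also do not
know the worst-case number of monotone clauses needed to replace, under strong
equivalence, an l-clause with a \emph{single} weight atom in the body. By
Example~\ref{e-compare} and Theorem~\ref{t-upper}, its base lies between
$\sqrt2$ and $\varphi$.

\end{document}
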